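# The optimal parallelisation speedup for the sparse Adaboost problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel coordinate descent solves the Adaboost problem with a nearly linear speedup when the rows of the feature matrix are sparse, but its iteration count is proportional to the number $n$ of columns. We show that this speedup cannot survive the removal of the factor $n$. Suppose that each of $\tau$ processors may read a column or call a weak learner with edge $\gamma$, and that the rows have squared norm at most $\omega$. In the sparse regime, the optimal number of iterations to reach the loss $e^{-L}$ is of order

$$1+\min\Big\{\frac n\tau,\ \frac{\sqrt\omega\,L}{\gamma\,(\sqrt L+\log\tau)}\Big\}.$$

For $\{-1,0,1\}$-matrices with at most $\omega$ nonzeros per row, the same formula holds when $\tau=O(1)$ or $\log\tau=\Omega(L)$, and holds within a factor $O(L^{1/4})$ in between. The lower bounds apply to all randomised methods in this model. The matching algorithm draws its queries from a stationary Markov process.

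## I. Introduction

Adaboost [1] builds a classifier by minimising the exponential loss one coordinate at a time. The coordinates are supplied by a weak learner. If each has edge at least $\gamma$, then $O(L/\gamma^2)$ calls bring the loss down to $e^{-L}$, whatever the number $n$ of weak hypotheses.

Collins, Schapire and Singer [2] update all coordinates together, with steps that shrink as the rows of the feature matrix become denser. Fercoq [3] updates $\tau$ random coordinates. For rows with at most $\omega$ nonzeros, his Proposition 1 gives $O\big(\frac{\beta}{\tau}\frac{nL}{\gamma^2}\big)$ iterations, with $\beta\le\min(\omega,\tau)$. Sparsity thus gives the speedup $\tau/\beta$, in a bound that carries a factor $n$. One would like a method with this speedup that is also, like Adaboost, independent of $n$.

For dense matrices the limits are well understood. Freund [4] showed that $L/\gamma^2$ serial calls are necessary. Long and Servedio [5], Karbasi and Larsen [6], and Lyu, Wu and Yang [7] proved lower bounds for parallel calls. Da Cunha, Høgsgaard and Larsen [8] obtained the essentially optimal tradeoff $T\log\tau\approx d\log m/\gamma^2$ for $T$ iterations, $m$ examples and VC dimension $d$.

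The hard instances of [6]–[8] have entries $\pm1$, so that $\omega=n$. Since $n$ calls always suffice, such instances cannot force more than $\omega$ iterations. They leave open the possibility that sparse problems parallelise very well.

Alon, Gonen, Hazan and Moran [9] need only $\tilde O(1/\gamma)$ calls, but they combine the hypotheses nonlinearly and so solve a different problem.

In this paper we determine the effect of sparsity (Theorem 1). It reduces the optimal serial complexity from $L/\gamma^2$ to $\sqrt{\omega L}/\gamma$. Beyond that, $\tau$ processors give a speedup of order only $1+\log\tau/\sqrt L$, until reading the whole matrix becomes the best strategy. We present the algorithm in Section III, the complexity bounds in Section IV and the hard instance in Section V.

## II. The Adaboost problem

Let $A\in[-1,1]^{m\times n}$, where $A_{j,i}$ is feature $i$ of example $j$ multiplied by its label. We write $A_i$ for column $i$. The problem is to minimise

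$$f(A\lambda)=\frac1m\sum_{j=1}^m\exp((A\lambda)_j),\qquad\lambda\in\mathbb R^n .$$

We assume that

$$\sum_{i=1}^nA_{j,i}^2\le\omega\quad\text{for all }j.\tag{1}$$

This holds whenever the rows have at most $\omega$ nonzeros. For $\{-1,0,1\}$-matrices the two conditions are equivalent.

Let $\Sigma_m$ be the simplex, $u$ the uniform distribution and $\mathrm{KL}$ the relative entropy. The *edge* of column $i$ under $q\in\Sigma_m$ is $|\langle q,A_i\rangle|$. For a set $I$ of columns, put

$$\mathcal P_I=\{q\in\Sigma_m:\langle q,A_i\rangle=0\text{ for all }i\in I\}.$$

Since $\log f(z)=\max_{q\in\Sigma_m}\{\langle q,z\rangle-\mathrm{KL}(q\|u)\}$, the minimax theorem gives

$$\inf_{\operatorname{supp}\lambda\subseteq I}\log f(A\lambda)=-\min_{q\in\mathcal P_I}\mathrm{KL}(q\|u),\tag{2}$$

where $\min\emptyset=+\infty$.

For a target loss $\epsilon$, we set

$$L=\log\min(m,1/\epsilon),\qquad\Lambda=\log(1/\gamma).$$

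We work throughout in the sparse, large scale regime

$$\epsilon\le\gamma\le\tfrac1{100},\qquad\max(L,\Lambda^2)\le\omega\le(8\gamma)^{-2},\qquad n\ge\omega/\gamma,\qquad m\ge\gamma^{-9}.\tag{3}$$

Thus $\omega$ ranges from polylogarithmic values to the order $\gamma^{-2}$.

## III. Parallel boosting

### A. General case

**Definition 1.** An *instance* is a matrix satisfying (1) together with a *weak learner*, which is a measurable map assigning to each $q\in\Sigma_m$ a column with edge at least $\gamma$.

A *parallel method* knows $m,n,\omega,\gamma,\epsilon$. In each iteration, each of its $\tau$ processors either reads a column of its choice or calls the weak learner on a distribution of its choice. The processor receives the index and all the entries of the column. The choices may be random and may depend on everything received in earlier iterations. The output $\lambda$ is supported on the received columns.

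We denote by $T^*(\tau)$ the least $T$ for which some method achieves $f(A\lambda)\le\epsilon$ within $T$ iterations, with probability at least $2/3$, on every instance. We denote by $T^*_{\rm sp}(\tau)\le T^*(\tau)$ the same quantity for $\{-1,0,1\}$-matrices.

Parallel Adaboost [3], started at $0$, is a method that only reads. Classical Adaboost only calls the weak learner. A method based on full gradients needs $\lceil n/\tau\rceil$ iterations to read the data.

### B. Sparse Adaboost problem

We use entropy projections, as in totally corrective boosting [10], with a second order correction of the kind used in [11]. Let $\eta=\sqrt{L/\omega}\le1$ and $c_I(j)=\sum_{i\in I}A_{j,i}^2$, and define

$$\Phi(I)=\min_{q\in\mathcal P_I}\big\{\mathrm{KL}(q\|u)+\eta^2\langle q,c_I\rangle\big\}.$$

Then $\Phi(\emptyset)=0$ and $\Phi$ is nondecreasing. When $\Phi(I)<\infty$, let $p^I$ be the minimiser. We also write $d_i(q)=\sum_jq_jA_{j,i}^2$.

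**Proposition 1.**

*(a) If $\Phi(I)>2L$, some $\lambda$ supported on $I$ satisfies $f(A\lambda)\le\epsilon$.*

*(b) If $I\subseteq I'$ and $\Phi(I')<\infty$, then*

$$\Phi(I')-\Phi(I)\ge\mathrm{KL}(p^{I'}\|p^I)+\eta^2\langle p^{I'},c_{I'\setminus I}\rangle .$$

*(c) If $\Phi(I)<\infty$ and $i\notin I$, then*

$$\Phi(I\cup\{i\})-\Phi(I)\ge\frac\eta2|\langle p^I,A_i\rangle|+\frac{\eta^2}4d_i(p^I).$$

*Proof.* (a) Since $\eta^2c_I\le L$, the minimum in (2) exceeds $L$. This suffices if $L=\log(1/\epsilon)$. If $L=\log m$, then $\mathcal P_I$ is empty because $\mathrm{KL}(q\|u)\le\log m$, and the infimum of the loss is $0$.

(b) Up to an additive constant, the objective defining $\Phi(I)$ is $\mathrm{KL}(q\|w)$ with $w_j\propto e^{-\eta^2c_I(j)}$. If $p$ minimises it over a convex set containing $q$, then $\mathrm{KL}(q\|w)\ge\mathrm{KL}(q\|p)+\mathrm{KL}(p\|w)$ by [18]. Take $q=p^{I'}$.

(c) Let $I'=I\cup\{i\}$. We may assume $\Phi(I')<\infty$. Choose $\theta=\pm\eta/2$ with the sign of $\langle p^I,A_i\rangle$. As $\langle p^{I'},A_i\rangle=0$, part (b) and the variational formula for $\mathrm{KL}$ give

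$$\Phi(I')-\Phi(I)\ge-\log\sum_jp^I_j\exp(-\theta A_{j,i}-\eta^2A_{j,i}^2).$$

We have $e^{y-y^2}\le1+y$ for $y\ge-1/2$, and $e^{-3y/4}\le1-y/2$ on $[0,1]$. Hence, for $|z|\le1$,

$$e^{-\theta z-\eta^2z^2}\le(1-\theta z)(1-\eta^2z^2/2)\le1-\theta z-\eta^2z^2/4 .$$

We conclude with $-\log(1-y)\ge y$. ∎

A single processor can simply query $p^I$. To use many processors, we follow [7], [8] and query random perturbations of $p^I$, some of which will anticipate later iterates. The perturbations should be as large as possible while every known column keeps an edge below $\gamma$. Independent subsampling, used in [7], [8], needs of order $\gamma^{-2}$ points even for one dense column. The following process needs only $O(\sqrt\omega/\gamma)$ points for all the columns.

Let $N=160\sqrt\omega/\gamma$ and $\zeta=1/(10n)$. Define the density

$$\varphi(y)=(1-\zeta)\frac2\gamma\cos^2\Big(\frac{\pi y}\gamma\Big)\mathbf 1_{|y|<\gamma/2}+\zeta\frac{e^y}{(1+e^y)^2}$$

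and let $\psi=\varphi'/\varphi$, which is continuous and bounded. For $y\in\mathbb R^I$ and examples $j,l$, put

$$g_j(y)=\sum_{i\in I}A_{j,i}\psi(y_i),\qquad\rho_{jl}(y)=N+\max\{g_l(y)-g_j(y),0\}.$$

**Definition 2.** Draw $Y(0)\sim\varphi^{\otimes I}$ and $X(0)\sim p^I$ independently. While $X(t)=j$, the vector $Y$ moves with velocity $(A_{j,i})_{i\in I}$, and $X$ jumps to $l\ne j$ at rate $p^I_l\rho_{jl}(Y(t))$. We denote by $\pi_I$ the law of the occupation measure $q\in\Sigma_m$ given by

$$q_j=\int_0^1\mathbf 1_{X(t)=j}\,dt .$$

Balancing vectors by a stationary walk is an idea from discrepancy theory [12]–[14]. The use of a density with small Fisher information is due to Smirnov and Vershynin [13], and the size $\sqrt\omega/\gamma$ corresponds to the Beck–Fiala bound proved in [15]. The dynamics resemble those of the bouncy particle sampler [16]. The new property, which the analysis depends on, is that the relative entropy between two laws $\pi_I$ is controlled by the increase of $\Phi$ (Proposition 8).

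> **Algorithm 1: Parallel boosting for sparse rows**
>
> 1. Set $I\leftarrow\emptyset$.
> 2. While $\Phi(I)\le2L$:
>    - draw $q^1,\dots,q^\tau$ independently from $\pi_I$;
>    - call the weak learner on them in parallel;
>    - add the answers to $I$.
> 3. Return $\lambda$ supported on $I$ with $f(A\lambda)\le\epsilon$.
>
> The *serial variant* makes the single query $p^I$ in each iteration.

### C. Computational issues

Computing $p^I$ is a convex program, dual to a reweighted Adaboost problem on the known columns. As in [6]–[8], we count only the accesses to the weak hypotheses, and we assume that this program is solved exactly.

The jump rates are bounded, so the process can be simulated exactly by thinning. It makes at most $3N$ jumps on average, by Proposition 5 and (8) below. Each query therefore involves $O(\sqrt\omega/\gamma)$ examples on average.

## IV. Iteration complexity of parallel boosting

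**Theorem 1.** *Under (3), for every $\tau\ge1$,*

$$T^*(\tau)=\Theta\Big(1+\min\Big\{\frac n\tau,\ \frac{\sqrt\omega\,L}{\gamma(\sqrt L+\log\tau)}\Big\}\Big).\tag{4}$$

*Moreover, with $\ell=1+\log\tau$,*

$$T^*_{\rm sp}(\tau)=\Omega\Big(1+\min\Big\{\frac n\tau,\ \frac{\sqrt{\omega L}}{\gamma(\sqrt\ell+\ell/\sqrt L)}\Big\}\Big).\tag{5}$$

*The implied constants are absolute.*

The bounds (4) and (5) have the same order when $\tau=O(1)$ and when $\log\tau=\Omega(L)$. They never differ by more than a factor $O(L^{1/4})$.

The serial complexity is $\Theta(\sqrt{\omega L}/\gamma)$ for both classes of matrices. Unless reading the whole matrix is already optimal, the speedup is $O(1+\log\tau)$ for both. For the class (1) it stays bounded up to $\tau=e^{\sqrt L}$.

This is consistent with [3], where the speedup is measured against serial random coordinate descent. It shows that a factor $\beta/\tau$ can be obtained only in bounds that pay for reading the matrix, even when $\omega$, and hence $\beta$, is polylogarithmic.

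The theorem follows from two propositions. The first is proved in the appendix and the second in Section V.

**Proposition 2.** *The serial variant stops within $4\sqrt{\omega L}/\gamma+1$ iterations. If $\tau\ge\Lambda^2$, the expected number of iterations of Algorithm 1 is at most*

$$2\Big\lceil\frac{10240\sqrt\omega\,L}{\gamma\log\tau}\Big\rceil .$$

**Proposition 3.** *Let $\nu\ge1$ be an integer and $x\ge1$ a real number with $\nu x\le\sqrt L$. Then*

$$T^*(\tau)\ge\min\Big\{\frac n{20\tau},\ \frac{10^{-6}\sqrt{\omega L}}{\gamma\,(x+\ell/(\nu x))}\Big\}.$$

*If $\nu=1$, the same bound holds for $T^*_{\rm sp}(\tau)$.*

*Proof of Theorem 1.* The existence of a weak learner makes $\mathcal P_{\{1,\dots,n\}}$ empty, so $\lceil n/\tau\rceil$ iterations suffice. If $\log\tau\le2\sqrt L$, the serial variant achieves the other term of (4). Otherwise $\log\tau>2\sqrt\Lambda\ge2\log\Lambda$, and Algorithm 1 achieves it by Proposition 2 and Markov's inequality.

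At least one iteration is needed since $f(0)=1$. For the lower bound in (4), take $x=1$ and $\nu=\lfloor\sqrt L\rfloor$ in Proposition 3. For (5), take $\nu=1$ and $x=\sqrt{\min(\ell,L)}$. ∎

## V. A hard instance

As in the dense lower bounds [4], [6]–[8], the weak learner answers with slightly biased random columns and keeps a perfect column as a last resort. A sparse random column, however, cannot answer a query that avoids its support. We therefore add a deterministic sparse *wall*, which answers every query that is not evenly spread. The name and the role of the wall come from [17].

### A. Construction

Let $s$ be the power of two with $\omega/8<s\le\omega/4$. Put

$$h=\nu s,\qquad b=\sqrt{L/(16h)},$$

so that $b^2\le1/2$. Let $k$ be the largest power of two with

$$k\le\frac b{4\gamma x\sqrt\nu}=\frac{\sqrt L}{16\gamma\sqrt s\,\nu x}.\tag{6}$$

The right side is at least $1$ by (3) and at most $1/(4\gamma)$. The number $K=kh$ satisfies

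$$\frac{\sqrt{\omega L}}{91\gamma x}\le K\le\frac\omega{32\gamma}\le\frac{m^{1/3}}{2048}.\tag{7}$$

Partition the examples into $ks$ *classes*, each of size at least $M=\lfloor m/(ks)\rfloor$. Group the classes into $k$ *blocks* of $s$ classes, and identify the blocks with the leaves of a complete binary tree. The nonzero columns are of four kinds.

1. For each internal node, one column equals $+1$ on the left subtree, $-1$ on the right subtree and $0$ elsewhere.
2. For each block, $s-1$ columns vanish outside the block and are constant on each of its classes. Their values are the nonconstant columns of the Sylvester–Hadamard matrix of order $s$.
3. For each block, $h$ *hidden* columns vanish outside the block. Inside it their entries are $\xi/\sqrt\nu$, where the $\xi$ are independent signs with mean $b$.
4. The *perfect* column equals $1$ everywhere.

The first two kinds form the wall. There are at most $2K\le n/16$ nonzero columns. The wall occupies fixed positions. The hidden columns, numbered $1,\dots,K$, and the perfect column occupy uniformly random distinct positions among the others.

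Every row has squared norm $\log_2k+2s\le\log_2(1/\gamma)+\omega/2\le\omega$. If $\nu=1$, all entries lie in $\{-1,0,1\}$.

The weak learner scans the wall, then the hidden columns in order, then the perfect column. It returns the first column with edge at least $\gamma$.

### B. Analysis

Call $q\in\Sigma_m$ *spread* if all wall columns have edge below $\gamma$.

**Proposition 4.**

*(a) For a fixed spread $q$, each hidden column has edge below $\gamma$ with probability at most $\exp(-\nu x^2/256)$.*

*(b) With probability at least $0.99$, every $\lambda$ that gives zero weight to the perfect column has $f(A\lambda)>\epsilon$.*

*Proof.* (a) The $q$-mass of a child in the tree is within $\gamma/2$ of half the mass of its parent. By induction, the mass $Z$ of the column's block satisfies $Z\ge1/k-\gamma\ge1/(2k)$. By (6),

$$bZ\ge2\gamma x\sqrt\nu .$$

Let $z_1,\dots,z_s$ be the masses of the classes in this block. Orthogonality of the Hadamard matrix gives $s\sum_cz_c^2\le Z^2+(s-1)\gamma^2$. Summing over the examples of the block, we get

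$$\sum_jq_j^2\le\sum_cz_c^2\le Z^2/s+\gamma^2 .$$

The edge is at least $\gamma$ unless $\sum_jq_j\xi_j<bZ/2$. By Hoeffding's inequality, this has probability at most $e^{-E}$, where

$$E=\frac{b^2Z^2}{8(Z^2/s+\gamma^2)}\ge\frac1{16}\min\Big\{\frac L{16\nu},\,4\nu x^2\Big\}\ge\frac{\nu x^2}{256}.$$

(b) Let $P$ be the law of the vector $\xi\in\{\pm1\}^h$ of hidden signs of one example. A halfspace $H=\{\xi:\langle\xi,z\rangle\ge0\}$ contains at least one point of each pair $\pm\xi$. With the Cauchy–Schwarz inequality, this gives

$$\begin{aligned}P(H)&\ge\frac12\sum_\xi\min\{P(\xi),P(-\xi)\}\ge\frac14\Big(\sum_\xi\sqrt{P(\xi)P(-\xi)}\Big)^2\\&=\frac14(1-b^2)^h\ge\frac14e^{-L/8}.\end{aligned}$$

These halfspaces have VC dimension at most $h$. By the Vapnik–Chervonenkis inequality and Sauer's lemma [19, Ch. 12–13], their frequencies among $M$ independent samples are all within $t$ of their probabilities, except with probability $8(M+1)^he^{-Mt^2/32}$.

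Take $t=e^{-L/8}/12\ge m^{-1/8}/12$. By (7), $M\ge2047m^{2/3}$, so $Mt^2/32\ge0.44\,m^{5/12}$. Also by (7),

$$\log\big(8ks(M+1)^h\big)\le2K\log m\le0.02\,m^{5/12}.$$

Hence, with probability at least $0.99$, every halfspace contains at least $Me^{-L/8}/6$ examples of every class.

Now let $\lambda$ give zero weight to the perfect column. For $j$ in class $c$ we have $(A\lambda)_j=w_c+\langle\xi^j,z\rangle$, where $w_c$ comes from the wall, $\xi^j$ is the vector of hidden signs and $z$ depends only on the block. Every wall column sums to zero over the classes, so $\sum_cw_c=0$. By Jensen's inequality,

$$f(A\lambda)\ge\frac{Me^{-L/8}}{6m}\sum_ce^{w_c}\ge\frac{Mks}{6m}e^{-L/8}\ge\frac18e^{-L/8}>e^{-L}\ge\epsilon,$$

where the strict inequality uses $L\ge\log100$. ∎

*Proof of Proposition 3.* Let $r=\lceil256\ell/(\nu x^2)\rceil$. Consider a method that runs for

$$T\le\min\{n/(20\tau),\,K/(10r)\}$$

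iterations, and condition on its random seed.

We expose the positions, kinds, numbers and entries of the columns gradually, starting with the wall. In each iteration we first expose the columns that are read. We then expose batches, each consisting of the $r$ lowest numbered hidden columns not yet exposed. We continue until a batch is *good*, meaning that for every spread query of the iteration it contains a column with edge at least $\gamma$. We abort if the perfect column is read, or if a batch is requested when fewer than $r$ hidden columns remain.

After a good batch, all hidden columns numbered below its last member are exposed. So, until we abort, all answers are determined by the exposed data and none is the perfect column. The requests of an iteration are therefore functions of data exposed earlier. Conditionally on the exposed data, the remaining hidden entries keep their original law, and the remaining positions are uniformly distributed.

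By Proposition 4(a), a batch fails to be good with conditional probability at most $\tau e^{-\ell}=1/e$. The expected number of batches requested is thus at most $2T$.

At most $2K+\tau T\le n/2$ positions are ever exposed. A read therefore finds a new hidden column with probability at most $2K/n$, and the perfect column with probability at most $2/n$.

We run out of hidden columns only if the number requested in batches plus the number found by reading exceeds $K$. By Markov's inequality, the probability of aborting is at most

$$\frac{2rT+2K\tau T/n}K+\frac{2\tau T}n\le0.4 .$$

By Proposition 4(b), the method succeeds with probability at most $0.41$ on the random instance, and hence on some fixed instance. Finally, (7) and $r\le256(1+\ell/(\nu x^2))$ give the stated bound. ∎

## VI. Conclusion

Row sparsity lowers the serial cost of boosting to $\Theta(\sqrt{\omega L}/\gamma)$ calls. Measured against this cost, it allows only a logarithmic parallel speedup, unless the processors read a constant fraction of the matrix. The linear speedup of parallel coordinate descent therefore cannot be combined with Adaboost's independence of $n$.

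We have not closed the factor $L^{1/4}$ for $\{-1,0,1\}$-matrices at intermediate values of $\tau$. Our lower bounds also concern worst case weak learners, as in [6]–[8]. They do not cover an oracle that always returns the largest edge at unit cost.

## Appendix: Proof of the upper bound

Under $\varphi$, the function $\psi$ has mean zero and its second moment is the Fisher information of $\varphi$. Fisher information is convex in the density. It equals $4\pi^2/\gamma^2$ for the cosine component and is at most $1$ for the logistic component. By independence, for every set $J$ of columns and $y\sim\varphi^{\otimes J}$,

$$\mathbf E\Big(\sum_{i\in J}A_{j,i}\psi(y_i)\Big)^2\le\frac{4\pi^2}{\gamma^2}c_J(j)\le N^2\,\frac{c_J(j)}\omega\le N^2.\tag{8}$$

In Propositions 5–8 we fix $I$ with $\Phi(I)<\infty$ and write $p=p^I$.

**Proposition 5.** *The law $\mu=\varphi^{\otimes I}\otimes p$ is stationary for $(Y,X)$. This remains true if $N$ is replaced by $0$ in the rates.*

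*Proof.* The density $R$ of the process solves

$$\partial_tR(y,j)=-\sum_{i\in I}A_{j,i}\partial_iR(y,j)+\sum_l\big[R(y,l)p_j\rho_{lj}-R(y,j)p_l\rho_{jl}\big].$$

The rates are bounded, so the right side is a bounded perturbation of the transport generator on $L^1$. The density $\mu$ lies in its domain because $\psi$ is bounded. It therefore suffices to check that the right side vanishes at $R=\mu$.

Since $\rho_{lj}-\rho_{jl}=g_j-g_l$, the right side equals

$$\mu(y,j)\Big(-g_j+\sum_lp_l(g_j-g_l)\Big)=-\mu(y,j)\sum_{i\in I}\psi(y_i)\langle p,A_i\rangle=0 .\qquad∎$$

The next bound also applies to columns that the algorithm has not seen. Its proof is the spectral argument of [20], [21].

**Proposition 6.** *Let $d\ge\gamma$, and let $v\in[-1,1]^m$ satisfy $\sum_jp_jv_j^2\le d$. For $q\sim\pi_I$,*

$$\mathbf P\big(|\langle q-p,v\rangle|\ge\gamma/2\big)\le2\exp\Big(-\frac{N\gamma^2}{32d}\Big).$$

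*Proof.* On $L^2(\mu)$, the generator of the process is $\mathcal L_0+N(\Pi-\mathrm{Id})$. Here $\Pi$ averages over $j\sim p$, and $\mathcal L_0$ is the generator for $N=0$. By Proposition 5, $\mathcal L_0$ generates a contraction semigroup.

Let $\bar v=v-\langle p,v\rangle$ and $|\theta|\le N/4$. The operator $\mathcal B=N(\Pi-\mathrm{Id})+\theta\bar v$ is bounded and self-adjoint. Take a unit vector $w\in L^2(\mu)$ and put $t=\|w-\Pi w\|$. The function $\Pi w$ depends only on $y$, while $\bar v$ is centred, has variance at most $d$ and satisfies $|\bar v|\le2$. Hence

$$\langle w,\mathcal Bw\rangle\le2|\theta|\sqrt d\,t-(N-2|\theta|)t^2\le2\theta^2d/N .$$

The Feynman–Kac and Trotter formulas now give

$$\mathbf E\,e^{\theta\langle q-p,v\rangle}=\langle1,e^{\mathcal L_0+\mathcal B}1\rangle_\mu\le e^{2\theta^2d/N}.$$

Apply Markov's inequality with $\theta=\pm N\gamma/(8d)$. ∎

Let $\kappa=\gamma/(4\sqrt\omega\Lambda)$. We call $q$ *useful for $I$* if every column $i$ with edge at least $\gamma$ under $q$ satisfies $\Phi(I\cup\{i\})\ge\Phi(I)+\kappa$.

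**Proposition 7.** *A query $q\sim\pi_I$ is useful for $I$ with probability at least $3/4$.*

*Proof.* For $i\in I$ we have $\langle q,A_i\rangle=Y_i(1)-Y_i(0)$. By stationarity, all these endpoints lie in $(-\gamma/2,\gamma/2)$, except with probability $2n\zeta=1/5$. In that case no column of $I$ has edge at least $\gamma$.

Let $d=\gamma\sqrt\omega/\Lambda\ge\gamma$. Call column $i$ *small* if $d_i(p)\le\gamma^2/8$, *large* if $d_i(p)>d$, and *medium* otherwise. Pack the small columns into groups whose total $d_i(p)$ lies in $(\gamma^2/8,\gamma^2/4]$, with possibly one lighter group. For a group $G$, let $v^G_j=\max_{i\in G}|A_{j,i}|$. Then $\sum_jp_j(v^G_j)^2\le\gamma^2/4$, and so $\langle p,v^G\rangle\le\gamma/2$.

Since $\sum_id_i(p)\le\omega$, there are at most $8\omega/\gamma^2+1\le\gamma^{-4}$ groups and medium columns in total. We apply Proposition 6 to each $v^G$ and each medium column, noting that $N\gamma^2/(32d)=5\Lambda$. Except with probability $2\gamma\le1/50$, all the deviations are below $\gamma/2$.

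Suppose that both events hold and that column $i$ has edge at least $\gamma$ under $q$. Then $i\notin I$. The column is not small, because $\langle q,v^G\rangle<\gamma$ for every group. If it is medium, then $|\langle p,A_i\rangle|>\gamma/2$. If it is large, then $d_i(p)>d$. By Proposition 1(c), it increases $\Phi$ by at least $\min(\eta\gamma/4,\eta^2d/4)\ge\kappa$. ∎

**Proposition 8.** *If $I\subseteq I'$ and $\Phi(I')<\infty$, then*

$$\mathrm{KL}(\pi_{I'}\|\pi_I)\le8N\big(\Phi(I')-\Phi(I)\big).$$

*Proof.* Primes refer to $I'$. Put $J=I'\setminus I$ and

$$D=\mathrm{KL}(p'\|p),\qquad\alpha_j=\sqrt{c_J(j)/\omega}\le1,\qquad B^2=\sum_jp'_j\alpha_j^2 .$$

Since $\eta^2\ge1/\omega$, Proposition 1(b) gives $D+B^2\le\Phi(I')-\Phi(I)$. In particular, $p'$ vanishes wherever $p$ does.

Add the coordinates in $J$ to the process for $I$, drawing them from $\varphi$ and letting them move without affecting the rates. The two processes now have the same flow and the same law of $Y(0)$. Write $\mathrm{kl}(a,a_0)=a\log(a/a_0)-a+a_0\ge0$. By the likelihood formula for jump processes [22], the relative entropy of the path laws is that of the initial laws plus the expected time integral of the $\mathrm{kl}$ divergences between the rates. The query is a function of the path and the primed process is stationary, so

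$$\mathrm{KL}(\pi_{I'}\|\pi_I)\le D+\sum_{j,l}p'_j\,\mathbf E\,\mathrm{kl}(p'_l\rho'_{jl},\,p_l\rho_{jl}),$$

where the expectation is over $y\sim\varphi^{\otimes I'}$. We bound the contribution of each term in the identity

$$\mathrm{kl}(p'_l\rho',p_l\rho)=\rho'\,\mathrm{kl}(p'_l,p_l)+p'_l\,\mathrm{kl}(\rho',\rho)+(p'_l-p_l)(\rho'-\rho).$$

By (8),

$$\mathbf E\rho'_{jl}\le3N,\qquad\mathbf E(\rho'_{jl}-\rho_{jl})^2\le N^2(\alpha_j+\alpha_l)^2 .$$

The first term thus contributes at most $3ND$. Since $\mathrm{kl}(\rho',\rho)\le(\rho'-\rho)^2/\rho$ and $\rho\ge N$, the second contributes at most $4NB^2$.

For the third, let $e_l=|\sqrt{p'_l}-\sqrt{p_l}|$. We have $\sum_le_l^2\le D$ and $|p'_l-p_l|\le e_l(2\sqrt{p'_l}+e_l)$. By the Cauchy–Schwarz inequality, its contribution is at most

$$N\sum_l|p'_l-p_l|(B+\alpha_l)\le N(4B\sqrt D+2D)\le N(4D+2B^2).$$

The total is at most $D+7ND+6NB^2\le8N(D+B^2)$. ∎

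*Proof of Proposition 2.* The output step is possible by Proposition 1(a). In the serial variant, the answer to $p^I$ lies outside $I$ and increases $\Phi$ by at least $\eta\gamma/2$. This gives the first claim.

Now let $\tau\ge\Lambda^2$ and

$$\Delta=\frac{\log\tau}{32N}=\frac{\gamma\log\tau}{5120\sqrt\omega}.$$

We show that an iteration starting from any $I$ with $\Phi(I)\le 2L$ increases $\Phi$ by more than $\Delta$ with probability at least $1/2$.

Let $I'\supseteq I$ satisfy $\Phi(I')\le\Phi(I)+\Delta$, and let $U$ be the set of queries useful for $I'$. Propositions 7 and 8 and the data processing inequality give

$$\frac34\log\frac1{\pi_I(U)}-\log2\le\mathrm{KL}(\pi_{I'}\|\pi_I)\le\frac14\log\tau .$$

Hence

$$\pi_I(U)\ge\tfrac13\tau^{-1/3}.\tag{9}$$

Let $I_t$ be $I$ together with the answers to $q^1,\dots,q^t$. Let $\sigma$ be the first $t\le\tau$ with $\Phi(I_t)>\Phi(I)+\Delta$, or $\infty$ if there is none. The query $q^t$ is independent of the earlier ones. By (9), on the event $t\le\sigma$ it is useful for $I_{t-1}$ with conditional probability at least $\tau^{-1/3}/3$.

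At most $1+\Delta/\kappa$ of the queries with $t\le\min(\sigma,\tau)$ can be useful in this sense. Taking expectations,

$$\tfrac13\tau^{2/3}\,\mathbf P(\sigma=\infty)\le1+\frac\Delta\kappa=1+\frac{\Lambda\log\tau}{1280}.$$

Since $\tau\ge\Lambda^2>21$ and $\log\tau\le6\tau^{1/6}$, we obtain

$$\mathbf P(\sigma=\infty)\le3\cdot21^{-2/3}+\frac{18}{1280}<\frac12 .$$

The potential never decreases, and the algorithm stops after at most $\lceil2L/\Delta\rceil$ iterations with $\sigma<\infty$. The expected number of iterations is therefore at most $2\lceil2L/\Delta\rceil$. ∎
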